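\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}

\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\W{\mathcal{W}}
\def\sd{\mathrm{sd}}
\def\fin{\begin{flushright}$\Box$\end{flushright}}

\title{Minimax signal detection in white noise with tests that are valid under any Gaussian correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sequence model, detecting a signal is easier than estimating it when the noise is known to be weakly dependent, and equally hard when the dependence is arbitrary. We ask whether a test can adapt to the dependence: its level must hold under every Gaussian correlation, but its power is only evaluated under white or weakly dependent noise. The exponent of the minimax separation rate then depends on the prescribed error probabilities $\alpha$ and $\beta$. As $\alpha/(1-\beta)$ decreases, the rate passes through infinitely many steps, starting from the classical testing rate. On each step we find the non-asymptotic order of the minimax separation radius, for all ellipsoids and all singular values. The steps accumulate at a strictly positive value, below which no test improves on the exponent of the estimation rate, even in white noise. This last fact rests on the construction of elements of a single Wiener chaos that are positive with probability close to one.
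\end{abstract}

\section{Introduction}

We observe the sequence model (SM)
\begin{equation}\label{SM}
y_k=b_k\theta_k+\varepsilon\,\xi_k,\quad k\in\mathbb{N}=\{1,2,\dots\}.
\end{equation}
The numbers $b_k>0$ and $\varepsilon>0$ are known, and we wish to test whether $\theta\in l^2(\mathbb{N})$ vanishes. The noise $\xi$ belongs to the class $\Xi_G$ of centered Gaussian sequences with unit variances. Its correlations $\Sigma_{kl}=\E[\xi_k\xi_l]$ are unknown. For $\mathcal{K}\geq1$, we single out the weakly dependent sequences
$$\Xi_G(\mathcal{K})=\Big\{\xi\in\Xi_G:\ \sup_k\sum_l\Sigma_{kl}^2\leq\mathcal{K}\Big\}.$$
Thus $\Xi_G(1)$ consists of white noise.

For white noise and alternatives in an ellipsoid, the squared minimax separation radius balances a bias term against the variance term $\varepsilon^2(\sum_{k\leq D}b_k^{-4})^{1/2}$; see \cite{Baraud,ISS,IS,LLM}. Marteau and Sapatinas \cite{MS} proved that, when both error probabilities are maximized over arbitrarily dependent noise, this term becomes $\varepsilon^2\sum_{k\leq D}b_k^{-2}$, as in estimation. They also recovered the classical rates when the correlations are known to decay like $|k-l|^{-s}$ with $s>1/2$. One is therefore left with a choice between a safe test and a powerful one. It is natural to look for a test that is always valid, and that is powerful whenever the noise happens to be well behaved.

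Later minimax results do not settle this question. They assume a known covariance \cite{KG,LGS}, a prescribed class of covariances \cite{WYT}, or replicated observations \cite{BF}. Tests calibrated under general Gaussian correlation are studied in \cite{JKW}, where the threshold of the quadratic statistic involves $\mathrm{tr}(\Sigma^2)$. The same question arises in large-scale inference. Efron \cite{Efron} stressed that correlation can widen a histogram of null $z$-scores, much as a dense signal does. Schwartzman \cite{Schw} and Sun and Stephens \cite{SS} expanded this histogram in Hermite polynomials, and argued that the two effects can often be told apart by their shapes.

The aim of this work is to determine how well this can be done in the minimax sense. The answer involves the variance terms
\begin{equation}\label{VJ}
V_J(D)=\Big(\sum_{k=1}^D b_k^{-4J/(2J-1)}\Big)^{1-1/(2J)},\quad J\in\mathbb{N},\qquad V_\infty(D)=\sum_{k=1}^Db_k^{-2},
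\end{equation}
which interpolate between the two above. It also involves universal constants $1=p_0>p_1=1/2\geq p_2\geq\cdots$, which take infinitely many values. We prove that the correct variance term, for level $\alpha$ and power $1-\beta$, is $\varepsilon^2V_J(D)$ whenever
$$p_J<\frac{\alpha}{1-\beta}<p_{J-1}.$$
We also prove that $p_\infty=\lim_Jp_J$ is strictly positive. Hence, at any sufficiently small fixed level, protecting the level alone costs the whole polynomial advantage of testing over estimation. Finally, we show that the exponents are unchanged when the smoothness is unknown. This treats, in the present framework, the adaptation problem raised in \cite{MS}.

Throughout, $H_n$ is the monic Hermite polynomial of degree $n$ for the standard Gaussian density $\varphi$, and $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line. We write $u\sim v$ if $c\leq u/v\leq C$, and $u\wedge v=\min(u,v)$.

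\section{Minimax Signal Detection with a Robust Level}

Let $(a_k)$ be a positive non-decreasing sequence tending to infinity. We test
$$H_0:\theta=0\quad\mbox{versus}\quad H_1:\theta\in\Theta_a(r)=\Big\{\theta:\ \sum_ka_k^2\theta_k^2\leq1,\ \|\theta\|\geq r\Big\}.$$
A test $\Psi=\Psi(y)\in[0,1]$ is the probability of rejecting $H_0$. We write $\E_{\theta,\xi}$ for expectation in the SM (\ref{SM}), and fix $\alpha,\beta\in\,]0,1[$ and $\mathcal{K}\geq1$.

\begin{definition}
A test $\Psi$ has robust level $\alpha$ if $\E_{0,\xi}[\Psi]\leq\alpha$ for every $\xi\in\Xi_G$.
\end{definition}

\begin{definition}
The minimax separation radius $\tilde r_\varepsilon$ is the infimum of those $r>0$ for which some test $\Psi$ of robust level $\alpha$ satisfies
\begin{equation}\label{power}
\E_{\theta,\xi}[\Psi]\geq1-\beta\quad\mbox{for all }\theta\in\Theta_a(r)\mbox{ and all }\xi\in\Xi_G(\mathcal{K}).
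\end{equation}
\end{definition}

The two definitions use different noise classes. This is what distinguishes the problem from that of \cite{MS}, whose lower bound uses the same strongly correlated noise under both hypotheses. The following constants govern the answer.

\begin{definition}\label{def:p}
Set $p_0=1$ and, for $J\in\mathbb{N}$,
$$p_J=\sup\ \Pr\Big(\sum_lw_{jl}H_{2j}(\zeta_l)>0\ \mbox{ for all }j=1,\dots,J\Big),$$
where the supremum runs over all centered Gaussian vectors $\zeta$ with unit variances, of any finite dimension, and all weights $w_{jl}\geq0$. The sequence $(p_J)$ is non-increasing, and its limit is denoted by $p_\infty$.
\end{definition}

To interpret $p_J$, recall that $\E[H_{2j}(\mu+\xi_k)]=\mu^{2j}\geq0$. A signal pushes all the even Hermite moments of the data upwards. The constant $p_J$ is the largest probability with which correlation alone can do the same to the first $J$ of them. Using independent blocks and the central limit theorem, we see that $p_J\geq2^{-J}$.

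\section{Upper Bounds, Lower Bounds and Critical Constants}

\subsection{The Hermite sign test and the upper bound}

Given $J,D\in\mathbb{N}$, let
\begin{equation}\label{tau}
\tau_k=\big(b_k^{-2}/V_J(D)\big)^{1/(4J-2)},\quad k\leq D,\qquad\mbox{so that}\quad\sum_{k=1}^D\tau_k^{4J}=1.
\end{equation}
Define
$$S_j(D)=\sum_{k=1}^D\tau_k^{4J-2j}H_{2j}(y_k/\varepsilon),\qquad
\Psi_{J,D}=\Big(1\wedge\frac{\alpha}{p_J}\Big)\mathbf{1}_{\{S_1(D)>0,\dots,S_J(D)>0\}}.$$
The statistic $S_1(D)$ is a multiple of the usual spectral cut-off statistic. Only signs are used, so no variance has to be known. By Definition \ref{def:p}, the test $\Psi_{J,D}$ has robust level $\alpha$.

\begin{proposition}\label{prop:upper}
Assume that $\alpha/(1-\beta)>p_J$. There is $C=C(J,\alpha,\beta,\mathcal{K})$ such that, for all $\varepsilon>0$ and $D\in\mathbb{N}$, the test $\Psi_{J,D}$ satisfies (\ref{power}) whenever
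$$r^2\geq C\varepsilon^2V_J(D)+a_{D+1}^{-2}.$$
\end{proposition}

\noindent The proof is given in Section \ref{s:upper}.

\subsection{The lower bound}

\begin{proposition}\label{prop:lower}
Assume that $\alpha/(1-\beta)<p_{J-1}$, and let $\xi$ be white noise. There is $c=c(J,\alpha,\beta)>0$ such that, for all $\varepsilon>0$, all $D\in\mathbb{N}$ and every test $\Psi$ of robust level $\alpha$,
$$\inf_{\theta\in\Theta_a(r)}\E_{\theta,\xi}[\Psi]<1-\beta\qquad\mbox{whenever}\qquad 0<r^2\leq c\,\big[\varepsilon^2V_J(D)\wedge a_D^{-2}\big].$$
\end{proposition}

\noindent The proof is given in Section \ref{s:lower}. It uses moment matching, a method due to \cite{LNS} (see also \cite{CL}). The matching is done conditionally on the factors of a Gaussian factor model, whose loadings take $J-1$ widely separated magnitudes.

\subsection{The critical constants}

\begin{proposition}\label{prop:steps}
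We have $p_1=1/2$, and $p_J>p_\infty$ for every $J\in\mathbb{N}$.
\end{proposition}

\noindent The proof is given in Section \ref{s:steps}.\\

The sums in Definition \ref{def:p} are centered and mutually orthogonal. One might expect each new sign condition to remove a fixed proportion of the probability, which would give $p_\infty=0$. This is not so.

\begin{thm}\label{thm:chaos}
There is an absolute constant $C$ with the following property. For every integer $T\geq2$, there are a centered Gaussian vector $\zeta$ with unit variances and weights $w_{nl}\geq0$ such that
\begin{equation}\label{chaos}
\Pr\Big(\sum_lw_{nl}H_n(\zeta_l)>0\ \mbox{ for all even }n\in[T^{20},(2T)^{20}]\Big)\geq1-\frac CT.
\end{equation}
Consequently, $p_\infty>0$.
\end{thm}

\noindent The proof is given in Section \ref{s:chaos}.\\

\noindent\textbf{Remark:} The sum in (\ref{chaos}) belongs to the $n$-th Wiener chaos, i.e., it is an eigenfunction of the Ornstein--Uhlenbeck operator. On a fixed compact analytic manifold, the sets where a non-constant Laplace eigenfunction is positive and negative have comparable volumes, uniformly in the eigenvalue (see \cite{DF}, and \cite{NPS} for local asymmetry). Theorem \ref{thm:chaos} shows that this quasi-symmetry has no dimension-free analogue in Gaussian space.

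\section{The Minimax Separation Radius as a Function of the Level}

For $J\in\mathbb{N}\cup\{\infty\}$, put
$$\mathcal{R}_J(\varepsilon)=\sup_{D\in\mathbb{N}}\big[\varepsilon^2V_J(D)\wedge a_D^{-2}\big].$$
Then $\mathcal{R}_1$ is the order of the classical squared separation radius, and $\mathcal{R}_\infty$ is the estimation rate that appears in \cite{MS}.

\begin{thm}\label{thm:main}
The following statements hold for all $\varepsilon>0$, with constants that do not depend on $\varepsilon$, $(a_k)$ or $(b_k)$.
\begin{itemize}
\item[(i)] If $p_J<\alpha/(1-\beta)<p_{J-1}$, then $\tilde r_\varepsilon^2\sim\mathcal{R}_J(\varepsilon)$. This interval is non-empty for infinitely many $J$.
\item[(ii)] If $\alpha/(1-\beta)$ lies in the non-empty interval $]0,p_\infty]$, then
$$c_J\,\mathcal{R}_J(\varepsilon)\leq\tilde r_\varepsilon^2\leq C\,\mathcal{R}_\infty(\varepsilon)\qquad\mbox{for every }J\in\mathbb{N}.$$
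\end{itemize}
\end{thm}

\noindent The proof is given in Section \ref{s:main}.\\

If $b_k\sim k^{-t}$ with $t\geq0$, then $V_J(D)\sim D^{2t+1-1/(2J)}$. If $b_k\sim e^{-kt}$ with $t>0$, then $V_J(D)\sim e^{2tD}$. Table \ref{tab} lists the resulting rates. In particular, for $a_k\sim k^s$ and $b_k\sim k^{-t}$,
$$\tilde r_\varepsilon^2=\varepsilon^{4s/(2s+2t+1)+o(1)}\quad\mbox{as }\varepsilon\to0,\qquad\mbox{for every fixed }\alpha\leq(1-\beta)p_\infty.$$

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
Order of $\tilde r_\varepsilon^2$ & $a_k\sim k^s$ & $a_k\sim e^{ks}$\\
\hline
$b_k\sim1$ & $\varepsilon^{4s/(2s+\gamma)}$ & $\varepsilon^2(\ln\varepsilon^{-1})^{\gamma}$\\
\hline
$b_k\sim k^{-t}$ & $\varepsilon^{4s/(2s+2t+\gamma)}$ & $\varepsilon^2(\ln\varepsilon^{-1})^{2t+\gamma}$\\
\hline
$b_k\sim e^{-kt}$ & $(\ln\varepsilon^{-1})^{-2s}$ & $\varepsilon^{2s/(s+t)}$\\
\hline
\end{tabular}
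\caption{\textit{Rates for tests of robust level $\alpha$. Here $\gamma=1-1/(2J)$ in case (i) of Theorem \ref{thm:main}, and $\gamma=1+o(1)$ in case (ii). Classical testing corresponds to $\gamma=1/2$ and estimation to $\gamma=1$.}}
\label{tab}
\end{table}

\noindent\textbf{Remarks:} Take $a_k\sim k^s$ and $b_k\sim k^{-t}$.
\begin{itemize}
\item The classical rate is lost as soon as the required power exceeds $2\alpha$. For the customary values $\alpha=0.05$ and $\beta=0.2$, most of the gain over estimation is lost. Indeed, $\Pr(H_4(\xi_1)>0)>0.56$, so independent blocks give $p_4>0.56/8>0.05/0.8$. Proposition \ref{prop:lower} with $J=5$ then gives the lower bound corresponding to $\gamma=9/10$.
\item The limiting power is determined exactly. Let $r^2=\varepsilon^{4s/(2s+2t+\gamma)}$ with $1-\frac1{2J}<\gamma<1-\frac1{2J+2}$. Apply Proposition \ref{prop:upper} with $J$ and Proposition \ref{prop:lower} with $J+1$, and let $\beta$ vary. This shows that the best worst-case power of a test of robust level $\alpha$ tends to $1\wedge(\alpha/p_J)$.
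\item The null distributions in Proposition \ref{prop:lower} are mild. They have a bounded number of common factors, and their correlations are uniformly $O(D^{-1/(2J)})$. The lower bounds also apply when the level is required over the larger fourth-moment class of \cite{MS}, with any moment bound $\mathcal{C}\geq3$.
\end{itemize}

\section{Adaptation to the Smoothness}

The best bandwidth depends on $(a_k)$. A Bonferroni correction over bandwidths would be very costly here, because lowering the level changes the exponent. Instead, we let any markedly negative Hermite sum, which is evidence of correlation, prevent rejection at all bandwidths.

Let $\mathcal{D}\subset\mathbb{N}$ be a set of $L$ bandwidths, and let $p_J<p<\alpha/(1-\beta)$. For $A>0$, put $x=A\ln(2L)$ and $u=x^{2J^2+1}$. Let $\Psi_{J,\mathcal{D}}$ be $1\wedge(\alpha/p)$ times the indicator of the event
\begin{equation}\label{adapt}
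\Big\{\min_{D\in\mathcal{D}}\min_{j\leq J}S_j(D)\geq-u\Big\}\cap\Big\{\max_{D\in\mathcal{D}}\min_{j\leq J}S_j(D)>x^{J+1}u\Big\}.
\end{equation}

\begin{proposition}\label{prop:adapt}
There are $A$ and $C$, depending only on $(J,p,\alpha,\beta,\mathcal{K})$, such that $\Psi_{J,\mathcal{D}}$ has robust level $\alpha$ and satisfies (\ref{power}), for every $(a_k)$, whenever
$$r^2\geq\min_{D\in\mathcal{D}}\big[C(\ln 2L)^{2J^2+J+2}\varepsilon^2V_J(D)+a_{D+1}^{-2}\big].$$
\end{proposition}

\noindent The proof is given in Section \ref{s:adapt}.\\

Suppose that $b_k\sim k^{-t}$ and $a_k\sim k^s$ with $s>0$ unknown, and let $\mathcal{D}$ consist of the powers of two up to $\varepsilon^{-4}$. In case (i) of Theorem \ref{thm:main}, the minimax rate is then attained up to a power of $\ln\ln\varepsilon^{-1}$. In case (ii), a Bonferroni correction of the quadratic tests of Section \ref{s:main} loses at most a factor $\ln\varepsilon^{-1}$, and so attains the minimax exponent.

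\section{Concluding Remarks}

Correlation can be distinguished from a dense signal by the shape of the data, but only to a limited extent. For polynomial sequences $(a_k)$ and $(b_k)$, at any radius polynomially smaller than the estimation rate, a test of robust level $\alpha$ has limiting worst-case power at most $\alpha/p_\infty$ in white noise. Prior information on the dependence, such as the decay condition of \cite{MS}, therefore cannot be replaced by information drawn from the observations.

Some questions remain. We do not know the values of $p_J$ for $J\geq2$, nor whether every step is non-empty, and our proof gives no numerically useful lower bound on $p_\infty$. When $\alpha/(1-\beta)$ equals one of the $p_J$, $J\in\mathbb{N}$, our bounds only place the radius between those of the two neighboring steps. Finally, the factor $\varepsilon^{o(1)}$ in case (ii) has not been identified.

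\section{Appendix}

Auxiliary notation is local to each subsection. We use standard identities for Hermite polynomials, and Cram\'er's bound $|H_n(x)|\leq2\sqrt{n!}\,e^{x^2/4}$. If $F$ is a polynomial of degree at most $n$ in a Gaussian vector and $\E[F^2]=1$, then, for all $x>0$,
\begin{equation}\label{poly}
\Pr(|F|\leq x)\leq Cnx^{1/n},\qquad\E[F^4]\leq9^n,\qquad\Pr(|F|\geq x^{n/2})\leq C_ne^{-c_nx}.
\end{equation}
The first inequality is due to Carbery and Wright \cite{CW}. The other two follow from hypercontractivity; see \cite{Janson}, Chapters 5 and 6. None of the constants depends on the dimension.

\subsection{Proof of Proposition \ref{prop:upper}}\label{s:upper}

Let $\xi\in\Xi_G(\mathcal{K})$, $\mu_k=b_k\theta_k/\varepsilon$ and $e_j=\E_{\theta,\xi}[S_j(D)]$. By (\ref{tau}) and Jensen's inequality,
\begin{equation}\label{mean}
e_j=\sum_{k=1}^D\tau_k^{4J}(\mu_k/\tau_k)^{2j}\geq e_1^j,\qquad e_1=\frac{\sum_{k\leq D}\theta_k^2}{\varepsilon^2V_J(D)}.
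\end{equation}
Fix $j\leq J$ and write $w_k=\tau_k^{4J-2j}$. Since $w_k^2\leq\tau_k^{4J}$, we have
$$\sum_{k,l}w_kw_l\Sigma_{kl}^{2j}\leq\sum_kw_k^2\sum_l\Sigma_{kl}^2\leq\mathcal{K}.$$
Recall that $H_n(\mu+\xi)=\sum_i\binom ni\mu^{n-i}H_i(\xi)$ and $\E[H_i(\xi_k)H_{i'}(\xi_l)]=i!\,\Sigma_{kl}^i\mathbf{1}_{\{i=i'\}}$. H\"older's inequality with weights $w_kw_l$ gives
$$\mathrm{Var}_{\theta,\xi}(S_j(D))=\sum_{i=1}^{2j}\binom{2j}{i}^2i!\sum_{k,l}w_kw_l(\mu_k\mu_l)^{2j-i}\Sigma_{kl}^i\leq C\sum_{i=1}^{2j}e_j^{2-i/j}\mathcal{K}^{i/(2j)}.$$
The standard deviation therefore satisfies
\begin{equation}\label{sd}
\sd(S_j(D))\leq C\big(1+e_j^{1-1/(2J)}\big).
\end{equation}
If $e_1\geq1$, Chebyshev's inequality shows that all the $S_j(D)$ are positive with probability at least $1-Ce_1^{-1/J}$. As $1\wedge(\alpha/p_J)>1-\beta$, the power exceeds $1-\beta$ once $e_1$ exceeds a suitable constant. Finally, $\sum_{k\leq D}\theta_k^2\geq r^2-a_{D+1}^{-2}$ on $\Theta_a(r)$.
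\fin

\subsection{Proof of Proposition \ref{prop:lower}}\label{s:lower}

By Definition \ref{def:p}, there are a Gaussian vector $\zeta$, sums $F_j=\sum_lw_{jl}H_{2j}(\zeta_l)$ for $1\leq j<J$, and $B\geq1$, such that the event
$$\mathcal{A}=\{F_j\geq1/B\mbox{ for }1\leq j<J\}\cap\{\max_l|\zeta_l|\leq B\}$$
has probability $p>\alpha/(1-\beta)$. (If $J=1$, let $\zeta$ be a single variable.) Put $F_0=1$. These objects depend only on $(J,\alpha,\beta)$, and so will all constants.\\

\noindent\underline{Matching the moments:} Let $R$ be large. Independently of $\zeta$, draw a pair $(U,\Lambda)$ as follows. For $1\leq j<J$ and each $l$, it takes each of the two values $(\pm R^j,l)$ with probability $\frac12R^{-j^2}w_{jl}$. With the remaining probability it equals $(0,1)$. Let
$$m_i=\E[U^iH_i(\zeta_\Lambda)\mid\zeta].$$
Then $m_0=1$ and the odd $m_i$ vanish. For $1\leq i<J$, uniformly on $\mathcal{A}$,
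$$R^{-i^2}m_{2i}=\sum_{j=1}^{J-1}R^{-(i-j)^2}\sum_lw_{jl}H_{2i}(\zeta_l)=F_i+O(1/R).$$
The matrix of the linear system
$$\sum_{j=0}^{J-1}R^{-(i-j)^2}q_j=R^{-i^2}m_{2i},\qquad0\leq i<J,$$
is the identity up to $O(1/R)$. Hence $q_j=F_j+O(1/R)$, and we fix $R$ so large that all the $q_j$ are positive on $\mathcal{A}$. On this event, let $G_\zeta$ put mass $\frac12R^{-j^2}q_j$ at each of the points $\pm R^j$, $0\leq j<J$. Its moment of order $i$ is $m_i$ for $0\leq i<2J$. In particular, it is a probability measure.\\

\noindent\underline{The two mixtures:} Let $h^2=r^2/(\varepsilon^2V_J(D))\leq c$ and $h_k=h\tau_k$, where $c\leq R^{-2J}/4$. Take independent copies $(U_k,\Lambda_k)$ of $(U,\Lambda)$ and an independent white noise $\eta$. Set
$$\xi^\star_k=h_kU_k\,\zeta_{\Lambda_k}+\sqrt{1-h_k^2U_k^2}\ \eta_k\quad(k\leq D),\qquad\xi_k^\star=\eta_k\quad(k>D).$$
Given the pairs $(U_k,\Lambda_k)$, the sequence $\xi^\star$ belongs to $\Xi_G$. Therefore $\E[\Psi(\varepsilon\xi^\star)]\leq\alpha$. Given $\zeta$ instead, the $\xi_k^\star$ are independent, with densities that we denote by $f_k$.

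For a value of $\zeta$ in $\mathcal{A}$, draw $\vartheta_1,\dots,\vartheta_D$ independently from $G_\zeta$. Let $\theta_k=\varepsilon h_k\vartheta_k/b_k$ for $k\leq D$, and $\theta_k=0$ for $k>D$. By (\ref{tau}),
$$\|\theta\|^2=r^2\sum_{k=1}^D\tau_k^{4J}\vartheta_k^2\in[r^2,R^{2J}r^2].$$
Since $R^{2J}r^2\leq a_D^{-2}$, we always have $\theta\in\Theta_a(r)$. Under this prior and white noise, the $y_k/\varepsilon$ are independent, with densities that we denote by $g_k$. For $k>D$ we have $f_k=g_k=\varphi$.\\

\noindent\underline{Comparison:} For $k\leq D$, Mehler's formula and the generating function of the $H_i$ give
$$\frac{f_k}{\varphi}=\sum_{i\geq0}h_k^im_i\frac{H_i}{i!},\qquad\frac{g_k}{\varphi}=\sum_{i\geq0}h_k^i\Big(\int\vartheta^i\,dG_\zeta\Big)\frac{H_i}{i!}.$$
The terms with $i<2J$ agree, and $|m_i|\leq CR^{Ji}\sqrt{i!}$ on $\mathcal{A}$. Moreover $g_k\geq e^{-1/2}\varphi$, because $G_\zeta$ is symmetric and $|h_k\vartheta_k|\leq1$. Thus
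$$\int\frac{(f_k-g_k)^2}{g_k}\leq C\sum_{i\geq2J}(h_kR^J)^{2i}\leq Ch^{4J}\tau_k^{4J}.$$
By (\ref{tau}), the chi-square divergence between the two product measures is at most $\exp(Ch^{4J})-1$. Their total variation distance is then at most $Ch^{2J}$. Integrating over $\mathcal{A}$, we obtain
$$\alpha\geq\E[\mathbf{1}_{\mathcal{A}}\Psi(\varepsilon\xi^\star)]\geq p\,\Big(\inf_{\theta\in\Theta_a(r)}\E_{\theta,\xi}[\Psi]-Ch^{2J}\Big).$$
Since $\alpha/p<1-\beta$, the result follows for $c$ small enough.
\fin

\subsection{Proof of Proposition \ref{prop:steps}}\label{s:steps}

Sz\'ekely and Bakirov \cite{SB} proved that every positive semidefinite quadratic form $Q$ in centered Gaussian variables with $\E[Q]=1$ satisfies $\Pr(Q\leq x)\geq\inf_d\Pr(\chi^2_d/d\leq x)$ for $x>0$. The median of $\chi_d^2$ is below $d$, so $\Pr(Q>1)\leq1/2$. Together with $p_1\geq1/2$, this gives $p_1=1/2$.

Now fix $J$. We find an even $n>2J$ with $p_{n/2}<p_J$. Consider sums $F_1,\dots,F_{n/2}$ as in Definition \ref{def:p}. We may assume that $\E[F_j^2]=1$, and we regard the $F_j$ as functions of a standard Gaussian vector. Let $(Z_s)$ be the stationary Ornstein--Uhlenbeck process with generator $\Delta-x\cdot\nabla$. It is reversible, and $e^{2js}F_j(Z_s)$ is a continuous martingale with second moment $e^{4js}$.

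By (\ref{poly}) and Doob's inequality, for $j\leq J$ and $0<x<1$, the probability that $F_j(Z_s)$ vanishes somewhere on $[0,t]$ is at most $CJx^{1/(2J)}+(e^{4Jt}-1)/x^2$. We can therefore fix $t>0$, depending only on $J$, such that with probability at least $1-p_J/4$ none of $F_1,\dots,F_J$ vanishes along the path on $[0,t]$.

Choose $n$ with $e^{-nt}\leq p_J/32$, and write $F=F_{n/2}$ and $M_s=e^{ns}F(Z_s)$. By (\ref{poly}), there is $x>0$, depending only on $J$, such that $\Pr(|F|\leq x)\leq p_J/32$. Divide $[0,t]$ into $N$ equal intervals, and let $\omega$ be the largest absolute increment of $M$ between consecutive grid points. By (\ref{poly}), $\E[\omega^4]\leq C_{n,t}/N$. We fix $N$, depending only on $J$, so that $\E[\omega]\leq x$.

Let $\mathcal{E}$ be the event that $F(Z_s)>0$ at all $N+1$ grid points. Stop $M$ at the first grid point where it is non-positive, or at time $t$ if there is none. On $\{M_0>0\}$, this gives
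$$\E[M_t\mathbf{1}_{\mathcal{E}}\mid Z_0]\leq M_0+\E[\omega\mid Z_0].$$
For $\mathcal{E}'=\mathcal{E}\cap\{F(Z_0)\wedge F(Z_t)\geq x\}$, it follows that $\E[\mathbf{1}_{\mathcal{E}'}F(Z_t)/F(Z_0)]\leq2e^{-nt}$. By time reversal, the same bound holds for the reciprocal ratio. Since $v+1/v\geq2$ for $v>0$, we get $\Pr(\mathcal{E}')\leq2e^{-nt}$, and hence $\Pr(\mathcal{E})\leq p_J/8$.

Let $\mathcal{A}=\{F_1>0,\dots,F_J>0\}$, and suppose that $\Pr(\mathcal{A})\geq p_J/2$. The path stays in $\mathcal{A}$ on $[0,t]$ with probability at least $p_J/4$. With probability at least $p_J/8$, it therefore lies in $\mathcal{A}\cap\{F\leq0\}$ at some grid point. By stationarity, this set has probability at least $p_J/(8N+8)$, so that
$$\Pr(\mathcal{A}\cap\{F>0\})\leq p_J\Big(1-\frac1{8N+8}\Big).$$
The same bound is trivial if $\Pr(\mathcal{A})<p_J/2$. Thus $p_\infty\leq p_{n/2}<p_J$.
\fin

\subsection{Proof of Theorem \ref{thm:chaos}}\label{s:chaos}

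Let $\mathcal{L}=\Delta-x\cdot\nabla$. We start from a radial solution of $\mathcal{L}\psi=-n\psi$ that is allowed to be singular at the origin, in the spirit of the classical strict local martingale built from $|x|^{2-m}$. Unlike a polynomial eigenfunction, it need not be centered, so a large sum of independent copies can have a predictable sign. As in Runge's theorem, we then approximate it by a polynomial eigenfunction on a region that contains the whole sample. This gives (\ref{chaos}) with weights of both signs. The negative weights are removed at the end.

For a polynomial $P$, let $\W P(x)=\E[P(x+iG)]$, where $G$ is standard Gaussian. This is the Wick transform (see \cite{Janson}). It is linear, its inverse is $P\mapsto\E[P(\cdot+G)]$, and it is multiplicative on polynomials in disjoint sets of variables. If $P$ is homogeneous of degree $k$, then $\mathcal{L}\W P=-k\W P$. If $|u|=1$, then $\W(\langle u,\cdot\rangle^n)=H_n(\langle u,\cdot\rangle)$. We call a polynomial \emph{admissible} if it is a finite sum $\sum_lw_lH_n(\langle u_l,\cdot\rangle)$ with $w_l\geq0$ and $|u_l|=1$. Thus $\W$ maps sums of $n$-th powers of real linear forms to admissible polynomials.

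We may assume that $T$ exceeds an absolute constant. Below, $n$ is even, $T^{20}\leq n\leq(2T)^{20}$, and all constants are absolute. Set
$$m=T^{12},\qquad M=T^{16},\qquad K=\lceil T^{17}\ln^3T\rceil.$$
Let $\nu(\rho)\propto\rho^{m-1}e^{-\rho^2/2}$ be the density of the norm of a standard Gaussian vector in $\mathbb{R}^m$. It is log-concave, and its maximum is of order one. Let $B=\nu'/\nu=(m-1)/\rho-\rho$. Define $R>\sqrt{m-1}$ and $N$ by
$$\nu(R)=\nu(T)/m,\qquad N=\lceil T^{10}/\nu(T)\rceil.$$
Then $R\sim T^6\sqrt{\ln T}$, $\nu\geq e^{-Cm\ln T}$ on $[T,2R]$, and $N\leq e^{Cm\ln T}$. Also $B(T)\geq\frac23T^{11}$ and $B(R)\leq-1$.

Let $x_1,\dots,x_N$ be independent standard Gaussian vectors in $\mathbb{R}^m$. By log-concavity,
\begin{equation}\label{range}
\Pr\big(|x_i|\notin[T,R]\mbox{ for some }i\big)\leq N\Big(\frac{\nu(T)}{B(T)}+\frac{\nu(R)}{|B(R)|}\Big)\leq\frac CT.
\end{equation}
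This event does not depend on $n$.\\

\noindent\underline{Step 1: a solution with negative truncated mean.} On radial functions, $n+\mathcal{L}$ acts as
$$A=\partial_\rho^2+B\partial_\rho+n.$$
The equation $A(\chi/\sqrt\nu)=0$ is equivalent to
$$\chi''+Q\chi=0,\qquad Q(\rho)=n+\frac m2-\frac{(m-1)(m-3)}{4\rho^2}-\frac{\rho^2}4.$$
The function $Q$ increases up to $\bar\rho=((m-1)(m-3))^{1/4}$ and then decreases. Its first zero $\rho_*$ is simple and of order $T^2$, so $2T<\rho_*<\bar\rho$. On $[\bar\rho,2R]$ we have $n/2\leq Q\leq2n$. Let $\chi$ be the solution with $\chi(\rho_*)=1$ and $\chi'(\rho_*)=0$.

On $]\rho_*,\bar\rho]$, the function $\chi^2+\chi'^2/Q$ is non-increasing, and it tends to $1$ at $\rho_*$. On $[\bar\rho,2R]$, the function $Q\chi^2+\chi'^2$ is non-increasing. Hence
\begin{equation}\label{outer}
|\chi|\leq2\quad\mbox{and}\quad|\chi'|\leq\sqrt{2n}\qquad\mbox{on }[\rho_*,2R].
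\end{equation}
On $]0,\rho_*]$, the function $\chi$ is convex, non-increasing and at least $1$. On $[T,2T]$ we have $-Q\geq(T^{11}/5)^2$. Comparing solutions backwards from $\rho$, we get
\begin{equation}\label{inner}
\chi(T)\geq\chi(\rho)\cosh\big(T^{11}(\rho-T)/5\big),\qquad T\leq\rho\leq2T.
\end{equation}
In particular $\chi(T)\geq e^{m/5}/2$, and $|\chi|\leq2\chi(2T)\leq4e^{-m/5}\chi(T)$ on $[2T,2R]$. Define
$$\psi(\rho)=\frac{\chi(\rho)}{\chi(T)}\sqrt{\frac{\nu(T)}{\nu(\rho)}},\qquad\mbox{so that}\quad A\psi=0.$$
We have $\nu\geq\nu(T)$ on $[T,2T]$ and $\nu\geq\nu(T)/m$ on $[T,R]$. The preceding bounds therefore give
$$|\psi|\leq1\ \mbox{ on }[T,R],\qquad\int_T^R\psi^2\nu\leq C\nu(T)T^{-11},\qquad|\psi'(R)|\leq1.$$
Also $\psi'(T)\leq-B(T)/2\leq-T^{11}/3$. Since $(\nu\psi')'=-n\nu\psi$,
$$n\int_T^R\psi\nu=\nu(T)\psi'(T)-\nu(R)\psi'(R)\leq-\nu(T)T^{11}/4.$$
The variables $Y_i=\psi(|x_i|)\mathbf{1}_{\{T\leq|x_i|\leq R\}}$ thus satisfy $|Y_i|\leq1$, $N\E[Y_1]\leq-cT$ and $N\E[Y_1^2]\leq C/T$. Using $e^y\leq1+y+y^2$ for $|y|\leq1$ and Markov's inequality, we conclude that
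\begin{equation}\label{LLN}
\Pr\Big(\sum_{i=1}^NY_i>-2\Big)\leq Ce^{-cT}.
\end{equation}

\noindent\underline{Step 2: polynomial approximation.} We claim that there are $h\sim T$, with $h\leq T/4$, and an even real polynomial $v$ of degree at most $2K$, such that
\begin{equation}\label{approx}
|v(\rho)-\psi(\rho)|\leq e^{-m\ln^2T}\quad\mbox{for all }\rho\in\mathbb{C}\mbox{ within distance }h\mbox{ of }[T,R].
\end{equation}
Here $\psi$ is continued holomorphically to $\{\mathrm{Re}\,\rho>0\}$ by its differential equation.

On $[T,2R]$ we have $|\chi|\leq\chi(T)$, and integrating $\chi''=-Q\chi$ from $\rho_*$ gives $|\chi'|\leq T^C\chi(T)$. So $|\psi|+|\psi'|\leq e^{Cm\ln T}$ there. Let $\Omega$ be the set of complex points within distance $T/4$ of $[T/2,2R]$. On $\Omega$ we have $|B|\leq CT^{11}$, and $n\leq T^{22}$. Every point of $\Omega$ is joined to $[T,2R]$ by a segment in $\Omega$ of length at most $T$. By Gronwall's lemma, the norm of $(\psi,T^{-11}\psi')$ grows by a factor at most $e^{Cm}$ along such a segment. Hence $|\psi|\leq e^{Cm\ln T}$ on $\Omega$.

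Put $\rho_-=T/2$, $\rho_+=2R$ and
$$\rho(\phi)^2=\rho_-^2\cos^2\phi+\rho_+^2\sin^2\phi=(\rho_-\cos\phi+i\rho_+\sin\phi)(\rho_-\cos\phi-i\rho_+\sin\phi).$$
Let $\kappa=c_1T/R$, with $c_1$ small. At a real point $\phi$, both factors have modulus $\rho(\phi)\geq T/2$. They change by at most $Cc_1T$ under an imaginary displacement of size at most $\kappa$. So $\rho(\phi)$ is holomorphic on the strip $|\mathrm{Im}\,\phi|\leq\kappa$, and $|\rho(\phi)-\rho(\mathrm{Re}\,\phi)|\leq Cc_1T\leq T/4$. In particular, it takes its values in $\Omega$. The function $\psi(\rho(\phi))$ is even and $\pi$-periodic, so
$$\psi(\rho(\phi))=\sum_{k\geq0}d_k\cos(2k\phi),\qquad|d_k|\leq e^{Cm\ln T-2k\kappa}.$$
Each $\cos(2k\phi)$ is a real polynomial of degree $k$ in $\rho^2$. Let $v$ be the sum over $k\leq K$. For $|\mathrm{Im}\,\phi|\leq\kappa/2$, the remainder is at most $C\kappa^{-1}e^{Cm\ln T-K\kappa}$. This is less than $e^{-m\ln^2T}$, because $K\kappa\sim m\ln^{5/2}T$.

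Finally, within distance $T/4$ of $[T,R]$, the inverse function $\phi(\rho)$ has derivative
$$\rho\,\big[(\rho^2-\rho_-^2)(\rho_+^2-\rho^2)\big]^{-1/2}=O(1/R).$$
For a small constant $c_2$, it therefore maps the points within distance $h=c_2T$ of $[T,R]$ into the strip $|\mathrm{Im}\,\phi|\leq\kappa/2$. This proves (\ref{approx}).\\

\noindent\underline{Step 3: an exact eigenfunction.} Write $v(|x|)=\sum_{k=0}^Kv_k\W(|x|^{2k})$. Note that $2K<n$. With one more variable $z\in\mathbb{R}$, define
$$f(z,x)=\sum_{k=0}^Kv_k\W(|x|^{2k})\frac{H_{n-2k}(z)}{H_{n-2k}(0)}.$$
For even $q\leq n$,
$$\frac{H_q(z)}{H_q(0)}=\sum_{j=0}^{n/2}\frac{(-z^2)^j}{(2j)!}\,q(q-2)\cdots(q-2j+2),$$
where the product is $1$ for $j=0$. The operator $A$ multiplies $\W(|x|^{2k})$ by $n-2k$, and it annihilates $\psi$. Hence, as functions of $z$ and $\rho=|x|$,
$$f-\psi=\sum_{j=0}^{n/2}\frac{(-z^2)^j}{(2j)!}\,A(A-2)\cdots(A-2j+2)(v-\psi).$$
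To bound the $j$-th term at $\rho\in[T,R]$, start with the disc of radius $h$ about $\rho$, and shrink its radius by $h/j$ for each of the $j$ factors. By Cauchy's inequalities, each factor multiplies the supremum norm by at most
$$2(j/h)^2+CT^{11}j/h+n\leq C\max(j/h,T^{11})^2.$$
Using (\ref{approx}) and $(2j)!\geq(2j/e)^{2j}$, we obtain, for $|z|\leq\sqrt T$ and $T\leq|x|\leq R$,
\begin{equation}\label{close}
|f(z,x)-\psi(|x|)|\leq e^{-m\ln^2T}\sum_{j\geq0}\Big[\Big(\frac{C|z|}h\Big)^{2j}+\frac{(C|z|T^{11})^{2j}}{(2j)!}\Big]\leq e^{-m\ln^2T}(2+e^m)\leq\frac1N.
\end{equation}

\noindent\underline{Step 4: the size of the weights.} We claim that $f$ is a finite sum
\begin{equation}\label{weights}
f(z,x)=\sum_lc_lH_n(\langle u_l,(z,x)\rangle),\qquad|u_l|=1,\qquad\sqrt{n!}\sum_l|c_l|\leq e^{CK\ln T},
\end{equation}
with real coefficients $c_l$. We have $f=\W P$, where
$$P=\sum_{k=0}^Kv_k|x|^{2k}z^{n-2k}/H_{n-2k}(0).$$
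Since $|v|\leq2$ on $[T,2T]$, the monomial coefficients of $v$ are at most $C^K$ in absolute value. The polynomial $\sum_kv_k|x|^{2k}=\E[v(|x+G|)]$ is then bounded by $e^{CK\ln T}$ for $|x|\leq1$, so $|v_k|\leq e^{CK\ln T}$. Also
$$|H_{n-2k}(0)|=(n-2k-1)!!\geq\sqrt{n!}\,n^{-k-1/2}.$$
If $\omega$ is uniform on the unit sphere of $\mathbb{R}^m$, then $|x|^{2k}=\E[\langle\omega,x\rangle^{2k}]/\E[\omega_1^{2k}]$, and $\E[\omega_1^{2k}]\geq m^{-k}$.

Let $I=[-n^{-1/2},n^{-1/2}]$. Markov's polynomial inequality gives $|g^{(2k)}(0)|\leq n^{5k}\sup_I|g|$ for every polynomial $g$ of degree at most $n$. By the Hahn--Banach theorem, $g^{(2k)}(0)=\int g\,d\lambda_k$ for a signed measure $\lambda_k$ on $I$ of total variation at most $n^{5k}$. In particular,
$$\frac{n!}{(n-2k)!}\,z^{n-2k}\langle\omega,x\rangle^{2k}=\int_I(z+s\langle\omega,x\rangle)^n\,d\lambda_k(s).$$
Normalizing these linear forms costs a factor $(1+s^2)^{n/2}\leq2$. Altogether, $P$ is an integral of $n$-th powers of unit linear forms against a signed measure of total variation at most $e^{CK\ln T}/\sqrt{n!}$. By Carath\'eodory's theorem, the measure can be taken finitely supported without increasing its total variation. Applying $\W$ gives (\ref{weights}).\\

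\noindent\underline{Step 5: simulating a negative weight.} We claim that there is a polynomial $E(s,s',x')$ on $\mathbb{R}\times\mathbb{R}\times\mathbb{R}^M$ such that $-H_n(s)+E(s,s',x')$ is admissible and
\begin{equation}\label{neg}
|E(s,s',x')|\leq\sqrt{n!}\,e^{-cT^{18}}\qquad\mbox{if }|s|,|s'|\leq T^7\mbox{ and }M/2\leq|x'|^2\leq2M.
\end{equation}
We use the convexity argument behind Hilbert's representation of $|y|^n$ as a sum of $n$-th powers (see \cite{Reznick}). Let $G$ be standard Gaussian in $\mathbb{R}^{M+2}$. The form $\E[\langle G,y\rangle^n]/\E[|G|^n]$ is an average of $n$-th powers of unit linear forms, in a space of dimension at most $(n+1)^{M+1}$. By Carath\'eodory's theorem, it is a convex combination of at most $(n+1)^{M+2}$ of them. One of these has weight at least $(n+1)^{-M-2}$, and by rotation invariance we may take it to be $y_1^n$.

Let $q=1-T^{-2}$, and substitute $y=(s,s',\sqrt q\,x')$. Put
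$$P_0(s,s',x')=\E[\langle G,y\rangle^n],\qquad\lambda=(n-1)!!\,(n+1)^{-M-2}.$$
Since $\E[|G|^n]\geq(n-1)!!$, the form $P_0-\lambda s^n$ is a sum of $n$-th powers. So $-H_n(s)+E$ is admissible for $E=\W P_0/\lambda$.

The generating function of the Hermite polynomials and a Gaussian integration show that $\W P_0$ is $n!$ times the coefficient of $w^{n/2}$ in
$$\Phi(w)=\frac{1}{(1+w)(1+qw)^{M/2}}\exp\Big(\frac{w(s^2+s'^2)}{2(1+w)}+\frac{qw|x'|^2}{2(1+qw)}\Big).$$
This function is holomorphic on $\{|w|<1/q\}\setminus\{-1\}$. The coefficient is therefore the difference of the integrals of $\Phi(w)w^{-n/2-1}/(2\pi i)$ over the circles $|w|=1+T^{-2}/2$ and $|w+1|=T^{-3}$. On both circles, $|1+w|\geq T^{-3}$ and $\mathrm{Re}(1+qw)\geq T^{-2}/2$. Under the conditions in (\ref{neg}), it follows that
$$|\Phi(w)|\leq\exp\Big(CT^{17}-\frac M4\,\mathrm{Re}\,\frac1{1+qw}\Big)\leq e^{CT^{17}}.$$
On the large circle, $|w|^{-n/2-1}\leq e^{-cT^{18}}$. On the small circle, $|w|^{-n/2-1}\leq e^{CT^{17}}$, while $1+qw=T^{-2}(1+O(1/T))$ gives $|\Phi(w)|\leq e^{-cT^{18}}$. Hence $|\W P_0|\leq n!\,e^{-cT^{18}}$. Since $(n-1)!!\geq\sqrt{n!/n}$ and $(n+1)^{M+2}\leq e^{T^{17}}$, the bound (\ref{neg}) follows.\\

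\noindent\underline{Step 6: conclusion.} Let $z,s'\in\mathbb{R}$ and $x'\in\mathbb{R}^M$ be standard Gaussian, independent of each other and of the $x_i$. The same variables are used for all $n$. Write $s_{il}=\langle u_l,(z,x_i)\rangle$ and
$$F_n=-\sum_{i=1}^Nf(z,x_i)+\sum_{i=1}^N\sum_{l:\,c_l>0}c_l\,E(s_{il},s',x').$$
By (\ref{weights}) and Step 5, $F_n$ is an admissible polynomial in $(z,x_1,\dots,x_N,s',x')$.

Combine (\ref{range}), the bound (\ref{LLN}) summed over the at most $(2T)^{20}$ values of $n$, and Chebyshev's inequality. With probability at least $1-C/T$, we have simultaneously
$$|z|,|s'|\leq\sqrt T,\qquad\frac M2\leq|x'|^2\leq2M,\qquad T\leq|x_i|\leq R\ \mbox{ for all }i,$$
and $\sum_i\psi(|x_i|)\leq-2$ for all $n$. On this event $|s_{il}|\leq\sqrt T+R\leq T^7$. By (\ref{close}), (\ref{weights}) and (\ref{neg}),
$$F_n\geq2-1-Ne^{CK\ln T}e^{-cT^{18}}\geq\frac12,$$
because $\ln N+K\ln T\leq CT^{17}\ln^4T$. This proves (\ref{chaos}).

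Now use (\ref{chaos}) with independent Gaussian vectors for $T=2^i$, $i\geq i_0$, where $\sum_{i\geq i_0}C2^{-i}\leq1/2$. This covers every even $n\geq2^{20i_0}$. For each of the finitely many smaller even $n\geq2$, use $H_n$ of one further independent standard Gaussian variable. For every $J$, we obtain
$$p_J\geq\frac12\prod_{j\geq1:\ 2j<2^{20i_0}}\Pr(H_{2j}(\xi_1)>0)>0,$$
and the right-hand side does not depend on $J$.
\fin

\subsection{Proof of Theorem \ref{thm:main}}\label{s:main}

The statements about non-empty intervals follow from Proposition \ref{prop:steps} and Theorem \ref{thm:chaos}. The lower bounds follow from Proposition \ref{prop:lower} by optimizing over $D$. In case (ii), that proposition applies to every $J$, because $p_\infty<p_{J-1}$.

For the upper bounds, we use
\begin{equation}\label{ub}
\tilde r_\varepsilon^2\leq C\varepsilon^2V_J(D)+a_{D+1}^{-2},\qquad D\geq0,
\end{equation}
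where $V_J(0)=0$, and $J=\infty$ in case (ii). For $D=0$, this holds because $\Theta_a(r)$ is empty when $r>1/a_1$. For $D\geq1$ in case (i), it is Proposition \ref{prop:upper}. In case (ii), we use a quadratic test as in \cite{MS}, rejecting when
$$\sum_{k\leq D}b_k^{-2}y_k^2>\varepsilon^2V_\infty(D)/\alpha.$$
By Markov's inequality, this test has robust level $\alpha$. By Markov's inequality and the triangle inequality, its power is at least $1-\beta$ when $\sum_{k\leq D}\theta_k^2>(\alpha^{-1/2}+\beta^{-1/2})^2\varepsilon^2V_\infty(D)$.

Let $D^\star$ be the largest $D\geq1$ with $\varepsilon^2V_J(D)\leq a_D^{-2}$, or $0$ if there is none. Both $\varepsilon^2V_J(D^\star)$ and $a_{D^\star+1}^{-2}$ are at most $\mathcal{R}_J(\varepsilon)$. Taking $D=D^\star$ in (\ref{ub}) completes the proof.
\fin

\subsection{Proof of Proposition \ref{prop:adapt}}\label{s:adapt}

Let $\theta=0$ and $\xi\in\Xi_G$. Suppose first that some $D\in\mathcal{D}$ satisfies $\sd(S_j(D))\geq xu$ for all $j\leq J$. By Definition \ref{def:p} and (\ref{poly}), the first event in (\ref{adapt}) has probability at most
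$$p_J+\sum_{j=1}^J\Pr(|S_j(D)|\leq u)\leq p_J+Cx^{-1/(2J)}.$$
Otherwise, each $D\in\mathcal{D}$ has an index $j$ with $\sd(S_j(D))<xu$. By (\ref{poly}), the second event in (\ref{adapt}) then has probability at most $CLe^{-cx}$. For $A$ large, both bounds are at most $p$, so the test has robust level $\alpha$.

Now let $\xi\in\Xi_G(\mathcal{K})$, let $\theta$ be arbitrary, and write $e_j(D)=\E_{\theta,\xi}[S_j(D)]\geq0$. By (\ref{poly}), (\ref{sd}) and Young's inequality, with probability at least $1-CLe^{-cx}$ we have, for all $j$ and $D$,
$$S_j(D)\geq e_j(D)-Cx^J\big(1+e_j(D)^{1-1/(2J)}\big)\geq\frac{e_j(D)}2-Cx^{2J^2}\geq\frac{e_j(D)}2-u,$$
provided that $A$ is large. The first event in (\ref{adapt}) then occurs. By (\ref{mean}), so does the second if $e_1(D)\geq5x^{J+1}u=5x^{2J^2+J+2}$ for some $D\in\mathcal{D}$. This holds on $\Theta_a(r)$ under the stated condition on $r$. The power is thus at least $(1\wedge(\alpha/p))(1-CLe^{-cx})$, which exceeds $1-\beta$ for $A$ large.
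\fin

\begin{thebibliography}{99}

\bibitem{Baraud} Y.~Baraud. Non-asymptotic minimax rates of testing in signal detection. {\em Bernoulli}, 8:577--606, 2002.

\bibitem{BF} G.~Blanchard and J.-B.~Fermanian. Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730, 2021.

\bibitem{CL} T.T.~Cai and M.G.~Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\em Annals of Statistics}, 39:1012--1041, 2011.

\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb{R}^n$. {\em Mathematical Research Letters}, 8:233--248, 2001.

\bibitem{DF} H.~Donnelly and C.~Fefferman. Nodal sets of eigenfunctions on Riemannian manifolds. {\em Inventiones Mathematicae}, 93:161--183, 1988.

\bibitem{Efron} B.~Efron. Correlation and large-scale simultaneous significance testing. {\em Journal of the American Statistical Association}, 102:93--103, 2007.

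\bibitem{ISS} Yu.I.~Ingster, T.~Sapatinas, and I.A.~Suslina. Minimax signal detection in ill-posed inverse problems. {\em Annals of Statistics}, 40:1524--1549, 2012.

\bibitem{IS} Yu.I.~Ingster and I.A.~Suslina. {\em Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York, 2003.

\bibitem{Janson} S.~Janson. {\em Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{JKW} J.~Jin, Z.T.~Ke, and J.~Wang. Applications of Royen's Gaussian correlation inequality in high-dimensional testing. arXiv:2610.15188, 2026.

\bibitem{KG} S.~Kotekal and C.~Gao. Minimax rates for sparse signal detection under correlation. arXiv:2110.12966, 2021.

\bibitem{LLM} B.~Laurent, J.-M.~Loubes, and C.~Marteau. Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. {\em Electronic Journal of Statistics}, 6:91--122, 2012.

\bibitem{LNS} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. {\em Probability Theory and Related Fields}, 113:221--253, 1999.

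\bibitem{LGS} H.~Liu, C.~Gao, and R.J.~Samworth. Minimax rates in sparse, high-dimensional change point detection. {\em Annals of Statistics}, 49:1081--1112, 2021.

\bibitem{MS} C.~Marteau and T.~Sapatinas. Minimax signal detection under weak noise assumptions. arXiv:1611.09008, 2016.

\bibitem{NPS} F.~Nazarov, L.~Polterovich, and M.~Sodin. Sign and area in nodal geometry of Laplace eigenfunctions. {\em American Journal of Mathematics}, 127:879--910, 2005.

\bibitem{Reznick} B.~Reznick. Sums of even powers of real linear forms. {\em Memoirs of the American Mathematical Society}, 96(463), 1992.

\bibitem{Schw} A.~Schwartzman. Comment on ``Correlated $z$-values and the accuracy of large-scale statistical estimates'' by B.~Efron. {\em Journal of the American Statistical Association}, 105:1059--1063, 2010.

\bibitem{SS} L.~Sun and M.~Stephens. Solving the empirical Bayes normal means problem with correlated noise. arXiv:1812.07488, 2018.

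\bibitem{SB} G.J.~Sz\'ekely and N.K.~Bakirov. Extremal probabilities for Gaussian quadratic forms. {\em Probability Theory and Related Fields}, 126:184--202, 2003.

\bibitem{WYT} Y.~Wang, P.~Yang, and A.B.~Tsybakov. Minimax estimation of functionals in sparse vector model with correlated observations. arXiv:2407.14778, 2024.

\end{thebibliography}

\end{document}
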